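# LEARNING WITHOUT CONDITIONAL VALUES: THE LARGEST AGENT SETS THE ROLLOUT EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many responses must a team of agents generate to learn a good joint policy? Recent PAC bounds for sequential language-model agents count only prompts, because they assume an oracle for every policy's exact expected reward. We remove this oracle while keeping the same prompt budget, and determine the cost of doing so. For fully dependent Lipschitz agents of dimensions $d_1,\dots,d_K$, let $d_\star=\max_i d_i$. Then $O(\varepsilon^{-(d_\star+1)}\log\frac1{\varepsilon\delta})$ rollouts suffice. If the learner may choose the responses to be scored, the exponent is $\max\{d_\star,2\}$. Both exponents are minimax optimal, so the largest agent sets the rate, whatever the total dimension. For $d_\star\ge3$, the factor $\log(1/\varepsilon)$ can be removed when the largest agent is unique, and is necessary when at least three agents tie. The proof rests on a bound for the Rényi radius of a Lipschitz family at the critical Sobolev order, which survives sequential composition.

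## 1 INTRODUCTION

Does dividing a policy among agents help when every subtask depends on the earlier ones? Anonymous (2027) studies this question for $K$ agents that write consecutive parts of a response. Theorem 3.2 of that paper shows that $\widetilde O(d_\Sigma/\varepsilon^2)$ prompts suffice, where $d_\Sigma=\sum_i d_i$. Under a matched allocation of parameters and tokens, this equals the budget for a single agent.

**The cost hidden by the oracle.** That guarantee assumes access to the exact conditional value of every policy on every sampled prompt. A real learner generates a response and sees one score. The paper lists rollout complexity and minimal sample requirements among the questions it leaves open. We ask: **how many scored responses replace the oracle, and how does the answer depend on the decomposition?**

**Why a new argument is needed.** Treating the team as a Lipschitz bandit costs about $\varepsilon^{-(d_\Sigma+2)}$ rollouts. Reusing rollouts through the capacity bounds of McMahan & Streeter (2009) or Eldowa et al. (2024) gives about $\varepsilon^{-(d_\Sigma-K+2)}$ (Section 4). Both exponents grow with the total dimension. Importance sampling does better when its weights have bounded variance, but Lipschitz continuity does not provide this.

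**Contribution.** Lipschitz continuity does bound a lower moment of the importance weights. We show that this is enough for optimal rates.

- **The same prompts, without the oracle.** The three PAC theorems of Anonymous (2027) hold, with unchanged prompt budgets, for a learner that sees only scored responses. It needs $\widetilde O(\varepsilon^{-(d_\star+1)})$ rollouts (Theorems 3.1–3.2).
- **Matching lower bounds.** The exponents of the accuracy and of every agent's Lipschitz constant are optimal among all adaptive learners. The logarithmic factor depends on how many agents have the largest dimension (Theorems 3.4–3.5).
- **A separation under full dependence.** Splitting $d$ parameters equally among $K$ dependent agents lowers the minimax rollout exponent from $d+1$ to $d/K+1$. Dependence changes the prefactor and leaves this exponent unchanged (Propositions 3.6–3.7).

**Scope and limitations.** The results concern worst-case sample requirements, and the learners are not computationally efficient. The worst case ranges over all finite vocabularies, as the original assumptions allow. At fixed confidence, a gap of one logarithm remains in the cases not covered by Theorem 3.5.

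## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Single- and Multi-Agent Formulations

We use the model of Anonymous (2027). Given a prompt $x\sim\mathbb D$, agents $1,\dots,K$ write segments in turn, token by token, over a finite vocabulary. Agent $i$ has parameter $\theta_i\in\Theta_i\subset\mathbb R^{d_i}$, where $d_i\ge1$. For $\theta\in\Theta=\prod_i\Theta_i$, the response has law

$$\pi_\theta(y\mid x)=\prod_{i=1}^K\pi_{\theta_i}(y^{(i)}\mid x,y^{(<i)}).$$

The reward and objective are

$$R(x,y)=\frac1K\sum_i r_i(x,y^{(i)},y^{(<i)}),\qquad J(\theta)=\mathbb E_{x\sim\mathbb D,\;y\sim\pi_\theta(\cdot\mid x)}R(x,y).$$

We call this model *dependent* multi-agent reinforcement learning (MARL). The single-agent case (SARL) is $K=1$. The model is *independent* if neither the policies nor the stage rewards use earlier segments.

### 2.2 Observation Models

The learner knows the policy class, but not $\mathbb D$ or $R$. It draws independent prompts $x_1,\dots,x_n$ and makes queries of one of two types, indexed by $\sigma$.

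- **Rollouts ($\sigma=1$).** It selects a sampled prompt $x$ and $\theta\in\Theta$, and observes $y\sim\pi_\theta(\cdot\mid x)$ and $R(x,y)$.
- **Evaluations ($\sigma=0$).** It selects a sampled prompt $x$ and a response $y$, and observes $R(x,y)$.

The empirical objective $\widehat J_n(\theta)=\frac1n\sum_j\sum_y\pi_\theta(y\mid x_j)R(x_j,y)$, which the oracle would supply, is not observed.

### 2.3 Sample Complexity under the PAC Framework

**Definition 1 (Query complexity).** A parameter $\widehat\theta\in\Theta$ is *$\varepsilon$-optimal* if $J(\widehat\theta)\ge\sup_\Theta J-\varepsilon$. Fix the dimensions and the constants in the assumptions below. Let $N_\sigma(\varepsilon,\delta)$ be the least $N$ such that every admissible policy class has a learner with the following guarantee. For every $\mathbb D$ and reward, it makes at most $N$ queries and returns an $\varepsilon$-optimal parameter with probability at least $1-\delta$. The learner may be adaptive and may draw any number of prompts.

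#### 2.3.1 Assumptions and Notation

These are the four assumptions of Anonymous (2027).

**Assumption 1.** Each $r_i$ takes values in $[0,1]$.

**Assumption 2.** Each $\Theta_i$ is nonempty and compact, with $\|\theta_i\|_2\le B_i$.

**Assumption 3.** At every state, each agent's next-token law is $L_{\rm step}$-Lipschitz in its parameter, from $\ell_2$ to $\ell_1$.

**Assumption 4.** Agent $i$ writes at most $T_i$ tokens.

Set $L_i=T_iL_{\rm step}$ and $\gamma_i=L_iB_i$. Changing the token laws one at a time gives, for every prompt $x$ and history $h$,

$$\|\pi_{\theta_i}(\cdot\mid x,h)-\pi_{\theta_i'}(\cdot\mid x,h)\|_1\le L_i\|\theta_i-\theta_i'\|_2.\tag{2.1}$$

Kernels, rewards, and selections of optimizers are taken to be measurable.

For $p\ge1$, let $p'=p/(p-1)\in(1,\infty]$. For a signed measure $\mu$ and a probability distribution $q$ on a finite set, and a finite family $F$ of signed measures, define

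$$\|\mu\|_{q,p}=\|\mu/q\|_{L^{p'}(q)},\qquad \operatorname{rad}_p(F)=\inf_q\max_{\mu\in F}\|\mu\|_{q,p}.$$

The norm is infinite unless $\mu\ll q$. For probability distributions, $p\log\operatorname{rad}_p(F)$ is the Rényi radius of order $p'$.

## 3 MAIN RESULTS

We give the upper bounds, then their optimality, and finally the resulting comparisons. All proofs are in the appendices.

### 3.1 Sample Complexity Bounds without Conditional Values

Let $0<\varepsilon,\delta<1$, and let $C_0$ be the absolute constant of Proposition 3.3. Define

$$s=\max\{d_\star+\sigma,2\},\qquad \Lambda_i=(1+C_0d_i^4\gamma_i)^{d_i},\qquad S_K=\sum_i d_i\log\Big(1+\frac{16K\gamma_i}{\varepsilon}\Big).$$

**Theorem 3.1 (SARL and dependent MARL).** *Under Assumptions 1–4, there is a learner that is $\varepsilon$-optimal with probability at least $1-\delta$ given*

$$n\ge U_{\rm D}:=\frac8{\varepsilon^2}\Big[S_K+\log\frac2\delta\Big]\ \text{prompts}$$

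*and*

$$N\ge28\Big(\prod_i\Lambda_i\Big)\Big(\frac{10}{\varepsilon}\Big)^{s}\Big[S_K+\log\frac4\delta\Big]\ \text{queries}.$$

*Its queries do not depend on the observed rewards.*

The budget $U_{\rm D}$, constants included, is that of Theorem 3.2 of Anonymous (2027), and of their Theorem 3.1 when $K=1$. The next result likewise keeps the prompt budget of their Theorem 3.3.

**Theorem 3.2 (Independent MARL).** *Under Assumptions 1–4, suppose the model is independent and each query reveals the stage rewards. The same guarantee holds given*

$$n\ge\frac8{\varepsilon^2}\Big[d_\star\log\Big(1+\frac{16\max_i\gamma_i}{\varepsilon}\Big)+\log\frac{2K}\delta\Big],$$

$$N\ge\max_i\;28\Lambda_i\Big(\frac{10}\varepsilon\Big)^{\max\{d_i+\sigma,2\}}\Big[d_i\log\Big(1+\frac{16\gamma_i}\varepsilon\Big)+\log\frac{4K}\delta\Big].$$

Both theorems follow from one geometric fact.

**Proposition 3.3 (Radius at the critical order).** *Let $A$ be a finite subset of the Euclidean ball of radius $B$ in $\mathbb R^d$. Let $(P_\theta)_{\theta\in A}$ be distributions on a finite set with $\|P_\theta-P_{\theta'}\|_1\le L\|\theta-\theta'\|_2$. Then, for an absolute constant $C_0$,*

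$$\operatorname{rad}_d\{P_\theta:\theta\in A\}\le1+C_0d^4LB.$$

Thus one sampling distribution gives all policies of a $d$-dimensional agent importance weights with bounded $d/(d-1)$-th moment. The bound depends on neither the vocabulary nor the size of $A$. Weights multiply along a response, and conditional moment bounds multiply with them. The team therefore has a bounded moment of order $d_\star/(d_\star-1)$, whatever the dependence between segments.

### 3.2 Matching Lower Bounds and the Logarithmic Factor

**Theorem 3.4 (Lower bound).** *Suppose every $\gamma_i\ge1$, $\delta\le1/16$, and $\varepsilon\le16^{-K}/(8K)$. For a constant $c>0$ depending only on $d_1,\dots,d_K$,*

$$N_\sigma(\varepsilon,\delta)\ge c\Big(\prod_i\gamma_i^{d_i}\Big)\varepsilon^{-s}\log\frac1\delta.$$

*If also $\delta\le\varepsilon/\max_i\gamma_i$, then, with constants depending only on the dimensions,*

$$N_\sigma(\varepsilon,\delta)\asymp\Big(\prod_i\gamma_i^{d_i}\Big)\varepsilon^{-s}\log\frac1\delta.$$

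At fixed confidence, Theorem 3.1 has an extra factor $\log(1/\varepsilon)$. Whether it is needed depends on $\nu=|\{i:d_i=d_\star\}|$.

**Theorem 3.5 (The logarithmic factor).** *Fix the dimensions and the constants in Assumptions 1–4, with every $\gamma_i\ge1$. For all sufficiently small $\varepsilon$ and all $\delta\le1/16$, the following hold with constants independent of $\varepsilon$ and $\delta$.*

*(a) If $\nu=1$ and $d_\star\ge3-\sigma$, then $N_\sigma(\varepsilon,\delta)\asymp\varepsilon^{-s}\log\frac1\delta$. The upper bound is attained with $\lceil U_{\rm D}\rceil$ prompts.*

*(b) If $\nu\ge3$ and $d_\star\ge2-\sigma$, then $N_\sigma(\varepsilon,\delta)\asymp\varepsilon^{-s}\log\frac1{\varepsilon\delta}$.*

With a unique largest agent, discarding its candidate parameters makes later estimation geometrically cheaper. With three tied agents, different prompts can divide the required precision among them in many different ways, and this defeats every adaptive learner.

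### 3.3 Relative Sample Efficiency

**Proposition 3.6 (Dependent decomposition).** *Compare one agent with dimension $d$, horizon $T$, and radius $B$ against $K\ge3$ dependent agents with $d_i=d/K$, $T_i=T/K$, and $B_i=B$. Assume $TL_{\rm step}B\ge K$. The two prompt budgets in Theorem 3.1 are equal. For $\delta\le1/16$ and $\varepsilon\to0$, the minimax rollout complexities are*

$$N_1^{\rm SARL}\asymp\varepsilon^{-(d+1)}\log\frac1\delta,\qquad N_1^{\rm MARL}\asymp\varepsilon^{-(d/K+1)}\log\frac1{\varepsilon\delta}.$$

**Proposition 3.7 (Cost of dependence).** *Let $d_i=d_\star$ and $\gamma_i=\gamma\ge1$ for all $i$, with $\varepsilon\le16^{-K}/(8K)$ and $\delta\le\varepsilon/\gamma$. Let $N_\sigma^{\rm indep}$ be the query complexity in the setting of Theorem 3.2. With constants depending only on $K$ and $d_\star$,*

$$N_\sigma^{\rm dep}\asymp\gamma^{Kd_\star}\varepsilon^{-s}\log\frac1\delta,\qquad N_\sigma^{\rm indep}\asymp\gamma^{d_\star}\varepsilon^{-s}\log\frac1\delta.$$

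These statements order minimal sample requirements, each relative to its own class optimum. The gain in Proposition 3.6 comes from giving separate parameters to separate segments. A single model with that structure has the same gain.

## 4 RELATED WORK

The closest results are the prompt budgets of Anonymous (2027) and the related bounds of Su & Wu (2026). Our rollout model is known as *mediator feedback* (Papini et al., 2019; Metelli et al., 2021). Those papers use truncated importance sampling, as we do. Their guarantee for continuous classes assumes bounded Rényi divergences between policies, which can be infinite here.

For finite classes, McMahan & Streeter (2009) bound regret through $\sum_y\max_\theta\pi_\theta(y)$, and Eldowa et al. (2024) through a smaller $\chi^2$-capacity. On a product of $\varepsilon$-nets, a spanning-tree estimate for each agent bounds both by $O(\varepsilon^{K-d_\Sigma})$. The instances of Appendix C.2, with all heights of order $\varepsilon$, attain this order. This gives the third row of Table 1. In particular, the single-agent upper exponent $d+1$ can be derived from their work. Our main advance is the dependence on $d_\star$ for teams.

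**Table 1:** Dependence on $\varepsilon$ at fixed confidence. Rows two and three apply the cited results to this model.

| Work | Feedback | Scored responses |
|---|---|---|
| Anonymous (2027) | Exact conditional values | Not bounded |
| Kleinberg et al. (2008) | Rewards only | $\widetilde O(\varepsilon^{-(d_\Sigma+2)})$ |
| McMahan & Streeter (2009); Eldowa et al. (2024) | Rollouts | $\widetilde O(\varepsilon^{-(d_\Sigma-K+2)})$ |
| This paper | Rollouts | $\widetilde\Theta(\varepsilon^{-(d_\star+1)})$ |
| This paper | Evaluations | $\widetilde\Theta(\varepsilon^{-\max\{d_\star,2\}})$ |

The idea that product structure replaces total dimension by block dimension, up to logarithms, goes back to sparse grids (Smolyak, 1963). Thresholds resembling $\max\{d,2\}$ occur in parametric integration (Heinrich & Sindambiwe, 1999) and planning (Bubeck & Munos, 2010).

Several ingredients of our proofs are known. They include the equality of Rényi radius and capacity (Sibson, 1969; Csiszár, 1995) and a weighted Sobolev inequality (Franchi et al., 2000; see also Bortz et al., 2026). We also use truncated means (Bubeck et al., 2013), chaining, median elimination (Even-Dar et al., 2006), and the best-arm lower-bound method of Mannor & Tsitsiklis (2004). We prove the versions we need. We have not found Proposition 3.3 or its use for sequential agents in earlier work.

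## 5 CONCLUDING DISCUSSION

Conditional-value access can be dropped without drawing more prompts. The number of responses needed in its place has an accuracy exponent set by the largest agent. Dependent decomposition therefore has a statistical advantage that the prompt budgets do not show.

**Limitations and Future Work.** At fixed confidence, we have not determined the factor $\log(1/\varepsilon)$ when exactly two agents tie, or in the low dimensions excluded from Theorem 3.5. The dimension-dependent constants are large and not optimized. The hard instances use vocabularies polynomial in $1/\varepsilon$, and the sharp dependence on a prescribed vocabulary remains open. Our comparisons also do not account for reward lost by restricting to a modular class.

## A THE RADIUS OF A LIPSCHITZ FAMILY

### A.1 Duality, Interpolation, and Composition

**Lemma A.1.**

*(i) The infimum defining $\operatorname{rad}_p(F)$ is attained, and*

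$$\operatorname{rad}_p(F)=\max_w\sum_y\|\mu(y)\|_{L^{p'}(w)},$$

*where $w$ ranges over distributions of $\mu\in F$.*

*(ii) If $p\ge d\ge1$, then $\|\mu\|_{q,p}\le\|\mu\|_1^{1-d/p}\|\mu\|_{q,d}^{d/p}$.*

*(iii) Suppose signed kernels $\mu_i$ and probability kernels $q_i$ satisfy $\|\mu_i(\cdot\mid h)\|_{q_i(\cdot\mid h),p}\le\Gamma_i$ for every history $h$. Then their sequential products satisfy $\|\mu\|_{q,p}\le\prod_i\Gamma_i$.*

*Proof.* (i) We may assume that some member of $F$ is nonzero. For $p=1$, both sides equal $\sum_y\max_\mu|\mu(y)|$. For $p>1$, put $g_w(y)=\|\mu(y)\|_{L^{p'}(w)}$. For all $q$ and $w$, Jensen's inequality gives

$$\sum_yg_w(y)\le\Big(\sum_yg_w(y)^{p'}q(y)^{1-p'}\Big)^{1/p'}\le\max_\mu\|\mu\|_{q,p}.$$

Conversely, let $w$ maximize $\sum_yg_w(y)$, with value $\Gamma$, and write $g=g_w$. For each $\mu\in F$, the derivative along $(1-t)w+t\delta_\mu$ at $t=0^+$ is nonpositive. It would be infinite if $\mu(y)\ne0=g(y)$ for some $y$, so no such $y$ exists. Differentiation gives $\sum_{y:g(y)>0}|\mu(y)|^{p'}g(y)^{1-p'}\le\Gamma$. Hence $\|\mu\|_{q,p}\le\Gamma$ for $q=g/\Gamma$.

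(ii) This is Hölder's inequality, since $1/p'=(1-d/p)+(d/p)/d'$.

(iii) Sum $|\mu|^{p'}q^{1-p'}$ over the last segment, then the preceding one, and so on. For $p=1$, multiply the pointwise bounds. ∎

### A.2 A Weighted Sobolev Inequality

Let $d\ge2$, and let $\omega_d$ be the volume of the unit ball. For a finitely supported probability measure $w$ on $\mathbb R^d$, set $M(z)=\sup_{r>0}w(B(z,r))/r^d$, using open balls. We use the identity

$$\int_0^\infty\min\{\alpha,\beta t^{-d'}\}\,dt=d\,\alpha^{1/d}\beta^{1/d'}.\tag{A.1}$$

The next inequality is known (Section 4). We prove it by Maz'ya's truncation method to track the constant.

**Lemma A.2.** *Every compactly supported Lipschitz function $f:\mathbb R^d\to\mathbb R$ satisfies*

$$\|f\|_{L^{d'}(w)}\le\frac2{\omega_d}\int|\nabla f|\,M^{1/d'}dz.$$

*Proof.* Integrating along rays from $\theta$ and averaging over directions gives

$$|f(\theta)|\le\frac1{d\omega_d}\int|\nabla f(z)|\,|\theta-z|^{1-d}dz.$$

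For any set $E$, the layer-cake formula and (A.1) give

$$\int_E|\theta-z|^{1-d}dw(\theta)\le\int_0^\infty\min\{w(E),M(z)t^{-d'}\}\,dt=d\,w(E)^{1/d}M(z)^{1/d'}.$$

Consequently, whenever $|f|\ge t$ on $E$,

$$t\,w(E)^{1/d'}\le\omega_d^{-1}\int|\nabla f|\,M^{1/d'}dz.\tag{A.2}$$

For $k\in\mathbb Z$, let $E_k=\{|f|\ge2^k\}$ and $f_k=\min\{(|f|-2^{k-1})_+,2^{k-1}\}$. Then $f_k=2^{k-1}$ on $E_k$, and $\sum_k|\nabla f_k|\le|\nabla f|$ almost everywhere. Since $|f|\le\sum_k2^k\mathbf 1_{E_k}$, we have $\|f\|_{L^{d'}(w)}\le\sum_k2^kw(E_k)^{1/d'}$. Apply (A.2) to each $f_k$ and sum. ∎

### A.3 Proof of Proposition 3.3

We use two published results. In this subsection, $C$ denotes absolute constants.

- **Extension** (Johnson et al., 1986). An $L$-Lipschitz map from a subset of a $d$-dimensional normed space into a Banach space has a $CdL$-Lipschitz extension to the whole space.
- **Maximal inequality** (Stein & Strömberg, 1983). The centered Hardy–Littlewood maximal operator over Euclidean balls satisfies $|\{\mathcal Mf>t\}|\le Cd\|f\|_1/t$ on $\mathbb R^d$.

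*Proof.* Rescale so that $B=1$ and the Lipschitz constant is $\gamma=LB$.

If $d=1$, order the parameters as $\theta_1<\theta_2<\cdots$. Then

$$\sum_y\max_jP_{\theta_j}(y)\le1+\sum_j\|P_{\theta_{j+1}}-P_{\theta_j}\|_1\le1+2\gamma.$$

Now let $d\ge2$ and fix $\theta_0\in A$. Define $u(\theta)=P_\theta-P_{\theta_0}$ on $A$, and $u(z)=0$ for $|z|\ge3$. This map into $\ell_1$ is $\gamma$-Lipschitz, because $\|u\|_1\le2\gamma$ on $A$. Extend it to a $Cd\gamma$-Lipschitz map on $\mathbb R^d$. Its coordinates $u_y$ vanish outside the ball of radius $3$. By Rademacher's theorem, almost everywhere,

$$\sum_y|\nabla u_y|\le\sum_{j=1}^d\sum_y|\partial_ju_y|\le Cd^2\gamma.$$

Let $w$ be a distribution on $A$. Spread its atoms over shrinking balls and apply the maximal inequality and Fatou's lemma. This gives $|\{M>t\}|\le Cd\omega_d/t$. By (A.1),

$$\int_{|z|\le3}M^{1/d'}dz\le\omega_d\int_0^\infty\min\{3^d,Cd\,t^{-d'}\}\,dt\le Cd^2\omega_d.$$

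Lemma A.2 now yields

$$\sum_y\|P_\theta(y)\|_{L^{d'}(w)}\le1+\sum_y\|u_y\|_{L^{d'}(w)}\le1+C_0d^4\gamma.$$

Lemma A.1(i) completes the proof. ∎

## B UPPER BOUNDS

### B.1 Prompts and Value Estimation

Let $G_i\subset\Theta_i$ be a net of radius $\varepsilon/(8KL_i)$ with at most $(1+16K\gamma_i/\varepsilon)^{d_i}$ points. Put $G=\prod_iG_i$, so that $\log|G|\le S_K$.

**Lemma B.1.** *Let $n\ge U_{\rm D}$. With probability at least $1-\delta/2$, every $\widehat\theta\in G$ satisfying $\widehat J_n(\widehat\theta)\ge\max_G\widehat J_n-2\varepsilon/5$ is $\varepsilon$-optimal.*

*Proof.* Changing one agent at a time in (2.1) gives $|J(\theta)-J(\theta')|\le\frac12\sum_iL_i\|\theta_i-\theta_i'\|_2$. A maximizer $\theta^\circ$ of $J$ on $G$ is therefore $\varepsilon/16$-optimal.

Require $\widehat J_n(\theta^\circ)\ge J(\theta^\circ)-\varepsilon/4$, and $\widehat J_n(\theta)\le J(\theta)+\varepsilon/4$ for all other $\theta\in G$. By Hoeffding's inequality, these requirements fail with total probability at most $|G|e^{-n\varepsilon^2/8}\le\delta/2$. When they hold, the regret is at most $\varepsilon(1/16+1/2+2/5)<\varepsilon$. ∎

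From now on, we condition on the prompts.

**Lemma B.2.** *Let $F$ be a finite family of kernels, each a policy in the class or a difference of two such policies. Let $p\ge2-\sigma$ and $\Gamma>0$. Suppose $\operatorname{rad}_p\{\mu(\cdot\mid x):\mu\in F\}\le\Gamma$ for every $x$. Then*

$$N\ge28(2\Gamma)^p\eta^{-p-\sigma}\log(2/\rho)$$

*nonadaptive queries give estimates of $\frac1n\sum_{j,y}\mu(y\mid x_j)R(x_j,y)$ for all $\mu\in F$. Each estimate individually has error at most $\eta$ with probability at least $1-\rho$.*

*Proof.* Each query draws $x$ uniformly from the sample and $y$ from a distribution $q_x$ that dominates the family. The variable $Z=\mu(y\mid x)R(x,y)/q_x(y)$ has the desired mean. We choose $q_x$ so that $\mathbb E|Z|^{1+a}\le V$ for some $a\in(0,1]$.

**Evaluations.** Let $q_x$ attain the radius. Then we may take $a=1/(p-1)$ and $V=\Gamma^{p'}$.

**Rollouts.** Here $q_x$ must be a mixture of policies. Fix $x$. Let $m_\mu$ be the policy $\mu$ itself, or the average of the two policies that define it, so that $|\mu|\le2m_\mu$. For distributions $v,w$ on $F$, put

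$$q_v=\sum_\mu\Big(\frac{v_\mu}2+\frac1{2|F|}\Big)m_\mu,\qquad \Psi(v,w)=\sum_y\frac{\sum_\mu w_\mu|\mu(y)|^{1+1/p}}{q_v(y)^{1/p}}.$$

The outer sum runs over the common support of the $q_v$. The function $\Psi$ is continuous, convex in $v$, and linear in $w$. By Hölder's inequality,

$$\sum_\mu w_\mu|\mu(y)|^{1+1/p}\le\Big(\sum_\mu w_\mu|\mu(y)|\Big)^{1/p}\|\mu(y)\|_{L^{p'}(w)}\le(4q_w(y))^{1/p}\|\mu(y)\|_{L^{p'}(w)}.$$

Lemma A.1(i) gives $\Psi(w,w)\le4^{1/p}\Gamma$. By the minimax theorem, one $v$ satisfies $\Psi(v,w)\le4^{1/p}\Gamma$ for all $w$. With $q_x=q_v$, we may take $a=1/p$ and $V=4^{1/p}\Gamma$.

**Truncation.** Put $b=(2V/\eta)^{1/a}$ and average $Z\mathbf 1\{|Z|\le b\}$ over the queries. The bias is at most $Vb^{-a}=\eta/2$. The second moment is at most $Vb^{1-a}=\eta b/2$. By Bernstein's inequality, a deviation larger than $\eta/2$ has probability at most $2\exp(-3N\eta/(20b))$. In both models, $b/\eta\le4(2\Gamma)^p\eta^{-p-\sigma}$, so the stated $N$ suffices. ∎

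### B.2 Proof of Theorem 3.1

Take $p=s-\sigma=\max\{d_\star,2-\sigma\}$. For each agent, prompt, and history, apply Proposition 3.3 to the segment laws indexed by $G_i$. By Lemma A.1(ii), the resulting kernel $q_i$ satisfies

$$\|\pi_{\theta_i}(\cdot\mid x,h)\|_{q_i(\cdot\mid x,h),p}\le\Lambda_i^{1/p}\qquad(\theta_i\in G_i).$$

By Lemma A.1(iii), the joint policies indexed by $G$ have $\operatorname{rad}_p$ at most $\Gamma=(\prod_i\Lambda_i)^{1/p}$.

Apply Lemma B.2 with $\eta=\varepsilon/5$ and $\rho=\delta/(2|G|)$. With probability at least $1-\delta/2$, the stated number of queries estimates $\widehat J_n$ within $\varepsilon/5$ on all of $G$. Return a point with the largest estimate and apply Lemma B.1. ∎

### B.3 Proof of Theorem 3.2

Run the single-agent learner for each agent with failure probability $\delta/K$. All these learners draw query prompts uniformly from the sample, so they can share the draws. One joint query then supplies a valid observation to each. With probability at least $1-\delta$, every local regret is at most $\varepsilon$. The joint regret is their average. ∎

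### B.4 Proof of Theorem 3.5(a)

The lower bound is Theorem 3.4. For the upper bound, let $\star$ index the largest agent, and put $d=d_\star$ and $p=d-\frac12$. Then $p\ge2-\sigma$, and $p-d_i\ge\frac12$ for $i\ne\star$. Constants $C$ may now depend on the fixed model parameters.

**Small candidate sets have small radius.** Let $A\subset G_\star$ and let $w$ be a distribution on $A$. Let $\widetilde w$ be the distribution proportional to $w^{d'/p'}$. Since $p'>d'$, we have $\sum_aw_a^{d'/p'}\le|A|^{1-d'/p'}$. Hence every function $f$ on $A$ satisfies

$$\|f\|_{L^{p'}(w)}\le\Big(\sum_aw_a^{d'/p'}|f(a)|^{d'}\Big)^{1/d'}\le|A|^{1/p-1/d}\|f\|_{L^{d'}(\widetilde w)}.$$

By Lemma A.1(i) and Proposition 3.3, the segment laws indexed by $A$ have $\operatorname{rad}_p\le C|A|^{1/p-1/d}$ at every history.

**Chaining over the other agents.** Put $k_1=\lceil\log_2(1/\varepsilon)\rceil$. For $i\ne\star$ and $0\le k\le k_1$, choose nets $G_{i,k}\subset\Theta_i$ of radius at most $C2^{-k}$ and size at most $C2^{kd_i}$, with $G_{i,k_1}=G_i$. Let $\Xi_k=\prod_{i\ne\star}G_{i,k}$, which is a single point if $K=1$. For $k\ge1$, give each $\xi\in\Xi_k$ a parent $\xi^-\in\Xi_{k-1}$ within distance $C2^{-k}$. Define

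$$F_0=\{\pi_{a,\xi}:a\in A,\ \xi\in\Xi_0\},\qquad F_k=\{\pi_{a,\xi}-\pi_{a,\xi^-}:a\in A,\ \xi\in\Xi_k\}.$$

For $i\ne\star$, obtain $q_i$ by applying Proposition 3.3 to $\bigcup_kG_{i,k}$. By Lemma A.1(ii), each of these segment laws has $\|\cdot\|_{q_i,p}\le C$. By the same lemma and (2.1), a difference between a child and its parent has norm at most $C2^{-k(1-d_i/p)}\le C2^{-k/(2p)}$.

For $k\ge1$, each member of $F_k$ is a sum of $K-1$ sequential products, each containing one such difference. Lemma A.1(iii) therefore gives, at every prompt and for all $k\ge0$,

$$\operatorname{rad}_p(F_k)^p\le C|A|^{1/(2d)}2^{-k/2}.$$

Let $\eta\le\varepsilon$ and $\rho\le1/2$. Apply Lemma B.2 to $F_k$ with accuracy $\eta/(2(k+1)^2)$ and failure probability $\rho2^{-k-1}/|\Xi_k|$. Add the estimates along parent chains. Call $a\in A$ *accurate* if the resulting estimates of $\widehat J_n(a,\xi)$ are within $\eta$ for all $\xi\in\Xi_{k_1}$. Each $a$ is accurate with probability at least $1-\rho$. Including rounding, the number of queries is at most

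$$k_1+1+C|A|^{1/(2d)}\eta^{-p-\sigma}\log\frac1\rho\sum_{k\ge0}\frac{(k+1)^{2(p+\sigma)+1}}{2^{k/2}}\le C|A|^{1/(2d)}\eta^{-p-\sigma}\log\frac1\rho.\tag{B.1}$$

**Median elimination.** Write $V(a)=\max_{\xi\in\Xi_{k_1}}\widehat J_n(a,\xi)$ and start from $A_0=G_\star$. While $|A_t|\ge2$, run the procedure above on $A_t$ with fresh queries and

$$\eta_t=\frac{\varepsilon}{16(t+1)^2},\qquad\rho_t=\frac{\delta2^{-t}}{24}.$$

Keep the $\lceil|A_t|/2\rceil$ points with the largest estimates of $V$.

By Markov's inequality, with probability at least $1-3\rho_t$, a fixed best point of $A_t$ is accurate and fewer than half of the points are inaccurate. On this event, either the best point survives or an accurate survivor has at least as large an estimate. Thus $\max V$ falls by at most $2\eta_t$. Over all rounds, the loss is at most $\varepsilon/4$, except with probability $\delta/4$.

For the last point $a$, run the procedure once more with $\eta=\varepsilon/16$ and $\rho=\delta/4$, and select the best estimated $\xi$. The total empirical loss is at most $3\varepsilon/8<2\varepsilon/5$, so Lemma B.1 applies.

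Finally, $|A_t|\le C2^{-t}\varepsilon^{-d}$. By (B.1), the total number of queries is at most

$$C\varepsilon^{-1/2-p-\sigma}\log\frac1\delta\sum_{t\ge0}2^{-t/(2d)}(t+1)^{2(p+\sigma)+1}\le C\varepsilon^{-d-\sigma}\log\frac1\delta.\qquad∎$$

## C LOWER BOUNDS

Both constructions draw a reward table at random before learning begins. Every realized reward is a deterministic function satisfying Assumption 1.

### C.1 Realizing Segment Laws

**Lemma C.1.** *For each prompt, let $f_j:\Theta_i\to[0,1/2]$ be functions indexed by a fixed finite set of labels. Suppose at most one is positive at any parameter, and*

$$\sum_j|f_j(\theta)-f_j(\theta')|\le\tfrac14L_i\|\theta-\theta'\|_2.$$

*Then some policy satisfying Assumptions 3–4 writes a segment whose only nonblank token is $j$ with probability $f_j(\theta)$, and otherwise writes only blanks.*

*Proof.* The segment has exactly $T_i$ tokens. Until a label has appeared, emit $j$ with probability $1-(1-f_j)^{1/T_i}$, and a blank otherwise. After a label, emit only blanks. Label $j$ then appears with probability $f_j$.

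The map $f\mapsto1-(1-f)^{1/T_i}$ is $(2/T_i)$-Lipschitz on $[0,1/2]$. The labels therefore contribute at most $L_{\rm step}/2$ to the Lipschitz constant, and so does the blank. ∎

### C.2 Proof of Theorem 3.4

**Policies.** Let $\Theta_i$ be the ball of radius $B_i$, and choose a height $h_i\le1/16$. Take a maximal set of centers $z_{i,j}\in\Theta_i$ at mutual distance at least $8h_i/L_i$. By volume comparison, there are at least $(\gamma_i/(8h_i))^{d_i}\ge2$ centers. Put

$$f_{i,j}(\theta)=\big(h_i-\tfrac14L_i\|\theta-z_{i,j}\|_2\big)_+.$$

These functions are positive on disjoint balls. If $\theta$ and $\theta'$ lie in different balls $j$ and $j'$, the triangle inequality gives $f_{i,j}(\theta)+f_{i,j'}(\theta')\le\frac14L_i\|\theta-\theta'\|_2$. Otherwise at most one function changes. Hence Lemma C.1 applies.

Call a tuple of $K$ labels an *arm*. There are $M\ge\prod_i(\gamma_i/(8h_i))^{d_i}$ arms. Each joint policy can produce at most one arm. It does so with probability at most $H=\prod_ih_i$, with equality at the centers.

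**Rewards.** Let $\mathbb D$ be uniform on a large finite set. Set $r_i=0$ for $i<K$. Set $r_K=Z_{x,a}$ if the response displays arm $a$, and $r_K=0$ otherwise. Under $\mathbb P_0$, the entries $Z_{x,a}$ are independent fair bits. Under $\mathbb P_a$, the entries of column $a$ instead have mean $\frac12+\Delta$. We will choose $\Delta\le1/4$ with $H\Delta=2K\varepsilon$.

Take the prompt set so large that, with probability at least $1-\delta$, all column averages lie within $\Delta/8$ of their means. On this event under $\mathbb P_a$, a policy that cannot produce $a$ has regret at least $3H\Delta/(4K)>\varepsilon$. Let $\widehat a$ be the arm of the learner's output, chosen arbitrarily if there is none. A successful learner has $\mathbb P_a(\widehat a\ne a)\le2\delta$.

**Change of measure.** Let $n_a$ count the distinct entries revealed in column $a$. An evaluation reveals at most one entry, and a rollout reveals one with probability at most $H$. Thus $\sum_a\mathbb E_0n_a\le H^\sigma N$.

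Fewer than $M/2$ arms have $\mathbb E_0n_a>2H^\sigma N/M$, and at most one has $\mathbb P_0(\widehat a=a)>1/2$. Since $M\ge2$, some arm $a$ has neither property. Write $\operatorname{kl}$ for binary relative entropy, and note that $\operatorname{kl}(\frac12,\frac12+\Delta)\le3\Delta^2$. The chain rule and data processing give

$$\frac{6\Delta^2H^\sigma N}{M}\ge\mathbb E_0[n_a]\operatorname{kl}(\tfrac12,\tfrac12+\Delta)\ge\operatorname{kl}(\tfrac12,2\delta)\ge\tfrac12\log\frac1{8\delta}\ge\tfrac14\log\frac1\delta.$$

Hence $N\ge M\log(1/\delta)/(24\Delta^2H^\sigma)$.

**Choice of parameters.** First take $\Delta=1/4$, height $8K16^{K-1}\varepsilon$ for one largest agent, and height $1/16$ for the others. Then $H=8K\varepsilon$, and we obtain the claimed bound with exponent $d_\star+\sigma$. Next take all heights equal to $1/16$ and $\Delta=2K16^K\varepsilon$. This gives the claimed bound with exponent $2$. The condition on $\varepsilon$ makes both choices admissible.

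If $\delta\le\varepsilon/\max_i\gamma_i$, then $S_K\le C\log(1/\delta)$ and $\Lambda_i\le C\gamma_i^{d_i}$, with $C$ depending only on the dimensions. Theorem 3.1 gives the matching upper bound. ∎

### C.3 Proof of Theorem 3.5(b)

Put $d=d_\star$, so that $s=d+\sigma$. By Theorems 3.1 and 3.4, it remains to prove $N\ge c\,\varepsilon^{-d-\sigma}\log(1/\varepsilon)$. Select three agents of dimension $d$ and index them by $1,2,3$. All other agents emit blanks.

**Construction.** Put $\tau=1/(600d)$. Let $m$ be the largest integer with

$$H:=\Big(\frac{\tau}{4\sqrt d}\Big)^32^{-m}\ge10K\varepsilon.$$

Define

$$t=\lceil15\sqrt{dm}\rceil,\quad g=\Big\lfloor\frac m{2t}\Big\rfloor,\quad k=t^2,\quad\kappa=\Big\lfloor\frac{g^2}{100}\Big\rfloor,\quad W=2^{dm}.$$

As $\varepsilon\to0$, we have $H\asymp\varepsilon$, $W\asymp\varepsilon^{-d}$, and $g^2\asymp k\asymp\kappa\asymp\log(1/\varepsilon)$. Also $\kappa\le k/5$. The prompt is uniform on the $k$ triples

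$$\ell=(gj_1,\ gj_2,\ m-gj_1-gj_2),\qquad0\le j_1,j_2<t.$$

Write $\theta_i=B_iu_i/\sqrt d$ with $u_i\in[0,1]^d$. On prompt $\ell$, the labels of agent $i$ are the dyadic cubes $Q\subset[0,1]^d$ of side $2^{-\ell_i}$, with probabilities

$$f_Q(u_i)=\frac1{4\sqrt d}\min\{\operatorname{dist}_\infty(u_i,\mathbb R^d\setminus Q),\ \tau2^{-\ell_i}\}.$$

For two points in different cubes, their distances to the respective boundaries sum to at most their mutual distance. Therefore $\sum_Q|f_Q(u_i)-f_Q(u_i')|\le\|\theta_i-\theta_i'\|_2/(4B_i)$. Since $\gamma_i\ge1$, Lemma C.1 applies.

Call $a=(\ell,Q_1,Q_2,Q_3)$ a *box*. Each prompt has $W$ boxes, each of volume $1/W$. Let $\mathcal A(u)$ be the set of $k$ boxes containing $u=(u_1,u_2,u_3)$. Boundary points are assigned through a fixed choice of cube of side $2^{-m}$. There are then at most $2^{3dm}$ distinct sets $\mathcal A(u)$.

The last stage reward is a bit $Z_a$ when the prompt and response display box $a$. All other rewards are zero. A rollout displays a box with probability at most $H$, and

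$$J(u)\le\frac H{Kk}\sum_{a\in\mathcal A(u)}Z_a.\tag{C.1}$$

Under $\mathbb P_0$, the bits are independent and fair. Under $\mathbb P$, we draw such bits and an independent uniform point $U$, and then overwrite every bit in $\mathcal A(U)$ by $1$.

**A successful learner finds many planted boxes.** For each prompt, $U$ produces its box with probability exactly $H$, except on an event of probability at most $6d\tau=0.01$. By Markov's inequality, $J(U)\ge0.9H/K$ with probability at least $0.9$.

By Hoeffding's inequality, the original bits sum to at most $0.6k$ on every set $\mathcal A(u)$, except with probability $2^{3dm}e^{-0.02k}\le0.1$. On these two events, (C.1) and $\varepsilon\le H/(10K)$ force every $\varepsilon$-optimal $\widehat u$ to satisfy $|\mathcal A(\widehat u)\cap\mathcal A(U)|\ge k/5$.

After the learner stops, let it also read all bits in $\mathcal A(\widehat u)$. Call the first reading of a bit in $\mathcal A(U)$ a *hit*. The number $X$ of hits satisfies

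$$\mathbb E\min\{X,\kappa\}\ge(0.8-\delta)\kappa\ge\kappa/2.\tag{C.2}$$

Under $\mathbb P_0$, the expected number of bits read is at most $H^\sigma N+k$.

**A truncated likelihood ratio.** Fix the randomness of the learner, prompts, and rollouts. The learner becomes a finite decision tree that reads distinct bits. For each $u$, consider the boxes of $\mathcal A(u)$ among the first $j$ readings. Let $\mathcal L_j(u)$ be the product of $2Z_b$ over the first $\kappa$ such boxes $b$, or over all of them if there are fewer.

Under $\mathbb P_0$, this process is a martingale with mean one. On histories with fewer than $\kappa$ hits, it is the likelihood ratio of $\mathbb P(\cdot\mid U=u)$ to $\mathbb P_0$.

For a box $a$, let $j_a$ be the number of readings before $a$ is read, or the total number if it is never read. This is a bounded stopping time, because the past determines the next box. Define

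$$Y_a=\mathbb E_u[\mathcal L_{j_a}(u)\mid a\in\mathcal A(u)],$$

where $u$ is uniform. Then $\mathbb E_0Y_a=1$. Each of the first $\kappa$ hits is preceded by fewer than $\kappa$ hits. A change of measure and the Cauchy–Schwarz inequality give

$$\mathbb E\min\{X,\kappa\}\le\frac1W\sum_a\mathbb E_0[\mathbf 1\{a\text{ is read}\}Y_a]\le\frac1W\sum_a\Big(\mathbb P_0(a\text{ is read})+\sqrt{\operatorname{Var}_0Y_a}\Big).\tag{C.3}$$

**The variance is small.** Let $u,u'$ be independent and uniform in the box $a$, whose prompt is $\ell$. Put $I=|\mathcal A(u)\cap\mathcal A(u')|-1$.

Each reading multiplies $\mathcal L_j(u)\mathcal L_j(u')$ by $1$, $2Z_b$, or $4Z_b$, and the past determines which form occurs. The conditional means are $1$, $1$, and $2$. Dividing by $2$ at each factor of the last form therefore gives a martingale with mean one. Up to time $j_a$, that form occurs at most $\min\{\kappa,I\}$ times. Consequently,

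$$\mathbb E_0Y_a^2\le\mathbb E_{u,u'}2^{\min\{\kappa,I\}}.$$

Let $D_i$ be the largest $j$ such that $u_i$ and $u_i'$ share a dyadic cube of side $2^{-\ell_i-j}$. Put $D=\max_iD_i$, so that $\Pr(D\ge j)\le3\cdot2^{-j}$. If $u$ and $u'$ share a box at prompt $\ell'$, then $\ell_i'\le\ell_i+D$ for every $i$. Both triples sum to $m$, so also $\ell_i'\ge\ell_i-2D$.

If $2D<g$, this forces $\ell'=\ell$, and hence $I=0$. Otherwise $I\le(3D/g+1)^2\le25D^2/g^2$, which gives

$$\min\{\kappa,I\}\le\sqrt{\kappa I}\le D/2.$$

It follows that

$$\operatorname{Var}_0Y_a\le\sum_{j\ge g/2}3\cdot2^{-j/2}\le11\cdot2^{-g/4}.$$

**Conclusion.** There are $kW$ boxes. Average (C.3) over the fixed randomness and combine it with (C.2):

$$\frac\kappa2\le\frac{H^\sigma N}{W}+\frac kW+\sqrt{11}\,k\,2^{-g/8}.$$

The last two terms tend to zero with $\varepsilon$. For sufficiently small $\varepsilon$, we conclude that

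$$N\ge\frac{\kappa W}{4H^\sigma}\ge c\,\varepsilon^{-d-\sigma}\log\frac1\varepsilon.\qquad∎$$

## D PROOF OF RELATIVE EFFICIENCY

**Proposition 3.6.** The prompt budgets agree because $\sum_id_i=d$ and $K\gamma_i=TL_{\rm step}B$. The two rollout rates are Theorem 3.5(a) for one agent and Theorem 3.5(b) with $\nu=K$. ∎

**Proposition 3.7.** The dependent rate is Theorem 3.4, and the independent upper bound is Theorem 3.2. For the independent lower bound, give one agent the single-agent instance of Theorem 3.4 at accuracy $K\varepsilon\le1/128$. Let the others emit blanks and receive zero reward. A team policy is then $\varepsilon$-optimal exactly when that agent is $K\varepsilon$-optimal. ∎
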